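\documentclass{amsart}
\usepackage{enumerate}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathcal{C}}

\begin{document}

\title[Constrained ergodic optimization by separation]
{Constrained ergodic optimization by separation of convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a continuous map of a compact metrizable space, and maximize the
integral of a continuous function over the invariant probability measures that
annihilate a given family of continuous functions. Guo and McGoff proved
existence, uniqueness, realization, and duality theorems for this problem. We
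give short proofs of all four in full generality. The main simplification
concerns realization, which says that under finitely many constraints every
closed face of the feasible set is a solution set. We show that the invariant
signed measures lying below a multiple of some measure in the face form a
weak$^*$ closed cone, and we separate from that cone. This replaces Lazar's
theorem on slices, the exposedness of closed faces of a simplex, and the
representation of affine functionals by continuous functions.
\end{abstract}

\maketitle

\section{Introduction} \label{Sect:Intro}

Ergodic optimization asks which invariant measures give a function its largest
integral; the surveys \cite{J06,J19} describe the subject. Let $(X,T)$ be a
topological dynamical system, that is, a continuous self-map $T$ of a non-empty
compact metrizable space $X$. Write $C(X)$ for the real continuous functions on
$X$, write $M(X,T)$ for the invariant Borel probability measures, and put
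$\mu(f)=\int f\,d\mu$. Guo and McGoff \cite{GM} attach to each $\C\subset C(X)$
the feasible set
\[
M_\C(X,T)=\{\mu\in M(X,T): \mu(g)=0 \text{ for all } g\in\C\},
\]
and they study the set $M_\C^*(X,T;\phi)$ of feasible measures that maximize
$\mu(\phi)$, for $\phi\in C(X)$. Such measures are called optimal for $\phi$.

\begin{example}[Some constraint sets]
The empty set of constraints gives the classical problem. Finitely many
constraints fix a rotation vector, as in \cite{GL}. With infinitely many one can
prescribe the image of $\mu$ under a factor map, or both marginals of $\mu$ on a
product system. See \cite[Examples 1.1--1.5]{GM}.
\end{example}

The main results of \cite{GM} are its Theorems 1.7--1.10. We state them in turn
and compare the earlier proofs with the ones given here. The new argument is the
proof of the third. For the other three we shorten the proofs by adapting known
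methods.

Call a subspace of $C(X)$ invariant if it is preserved by $f\mapsto f\circ T$.

\begin{theorem}[Existence] \label{Thm:Existence}
Let $H$ be the closed invariant subspace of $C(X)$ generated by $\C$. Then
$M_\C(X,T)$ is empty if and only if $H$ contains a strictly positive function.
When $M_\C(X,T)$ is non-empty, every $\phi\in C(X)$ has an optimal measure.
\end{theorem}

In \cite{GM} this is proved by extending a positive functional and then running
a Krylov--Bogolioubov argument. In Section \ref{Sect:Existence} we count the
coboundaries among the constraints, after which one separation suffices.

\begin{theorem}[Uniqueness] \label{Thm:Uniqueness}
If $M_\C(X,T)$ is non-empty, then the functions with exactly one optimal measure
form a residual and prevalent subset of $C(X)$.
\end{theorem}

The unconstrained statements are due to Jenkinson \cite{J06} and Morris
\cite{Morris}. The proof in \cite{GM}, like the one by Jenkinson, Li, Liao, and
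Zhang \cite{JLLZ}, uses Fort's theorem on semi-continuous correspondences and
Christensen's theorem on G\^ateaux differentiability. In Section
\ref{Sect:Uniqueness} both conclusions come from one inequality, and nothing is
differentiated. The idea of testing along countably many directions is taken
from \cite{J06,Morris}. The exceptional sets we use are a variant of those in
the appendix of \cite{JLLZ}, with half-spaces in place of Wasserstein balls.

The triple $(X,T,\C)$ has \emph{finite type} if its feasible set can also be
defined by finitely many constraints.

\begin{theorem}[Realization] \label{Thm:Realization}
If $(X,T,\C)$ has finite type, then each closed face $K$ of $M_\C(X,T)$ equals
$M_\C^*(X,T;\phi)$ for some $\phi\in C(X)$.
\end{theorem}

The case $\C=\varnothing$ is a theorem of Jenkinson \cite{J06b}. The proof of
the general case in \cite{GM} combines three results. By a theorem of Lazar (see
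\cite{Lau}), $K$ is the trace on $M_\C(X,T)$ of a closed face of $M(X,T)$.
Because $M(X,T)$ is a metrizable Choquet simplex, that face is exposed by a
continuous affine functional \cite{Davies,Edwards}. Finally, the functional is
integration against a continuous function \cite[Proposition 1]{J06b}.

There is more recent work on the problem without constraints. Hedges
\cite{Hedges} makes the choice of $\phi$ computable when $K$ is a single ergodic
measure, again using Edwards' interpolation theorem and the representation of
affine functionals. Huang, Jenkinson, Li, and Zhao \cite{HJLZ} give an explicit
recursive construction for Haar measure. Cheng, Li, Tang, and Zhang
\cite[Proposition 5.1]{CLTZ} treat closed faces for random systems through an
approximate interpolation of affine functions.

Our proof, in Section \ref{Sect:Realization}, uses none of these results. It
rests on a uniform bound: there is a constant $c$ such that an invariant signed
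measure of norm at most one that lies below \emph{some} multiple of a measure in
$K$ lies below $c$ times a measure in $K$. Given this bound, separation produces
the required function directly in $C(X)$. The theorems of Jenkinson and of Lazar
(for $M(X,T)$) come out as consequences. Passing from a bounded decomposition to
weak$^*$ closedness by the Krein--\v{S}mulian theorem is a classical technique
in ordered Banach spaces; see \cite{Ellis} and \cite[Chapter II]{Alfsen} for the
related theory of faces. Our contribution is to apply it to the constrained face
itself.

\begin{theorem}[Duality] \label{Thm:Duality}
For all $\C\subset C(X)$ and $\phi\in C(X)$,
\[
\sup_{\mu\in M_\C(X,T)}\mu(\phi)
=\inf_{\substack{f+g-g\circ T+c\,\geq\,\phi\\
f\in\operatorname{span}\C,\ g\in C(X),\ c\in\R}} c,
\]
where $\sup\varnothing=-\infty$.
\end{theorem}

Guo and McGoff derive this from a more general formula, related to work of Zaev
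\cite{Zaev}, which they prove by combining an unconstrained duality with a
minimax theorem. In Section \ref{Sect:Duality} both formulas follow from the
standard separation lemma that also gives Theorem \ref{Thm:Existence}.

\vspace{2mm}
\noindent
\textbf{Organization of the rest of the paper.} Section \ref{Sect:Background}
fixes notation and proves three classical lemmas. Each of Sections
\ref{Sect:Existence}--\ref{Sect:Duality} treats one theorem and can be read
independently of the other three.

\section{Background and preliminary results} \label{Sect:Background}

We give $C(X)$ the supremum norm, in which it is separable. By the Riesz
theorem, $C(X)^*$ is the space of finite signed Borel measures with the total
variation norm. Topological terms applied to sets of measures refer to the
weak$^*$ topology. The closed unit ball $B$ of $C(X)^*$ is compact and
metrizable, and so is its closed subset $M_\C(X,T)$. A \emph{face} of a convex
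set $M$ is a non-empty convex subset $K$ such that, whenever $\mu,\nu\in M$ and
$s\mu+(1-s)\nu\in K$ for some $0<s<1$, both $\mu$ and $\nu$ belong to $K$. All
cones contain $0$.

\subsection{Separation}

We use two forms of the Hahn--Banach theorem \cite[Chapters IV and V]{Conway}.
\begin{enumerate}
\item[(H1)] If $U,A\subset C(X)$ are disjoint non-empty convex sets and $U$ is
open, then some $\sigma\in C(X)^*$ of norm one satisfies
$\sigma(u)<\inf_A\sigma$ for all $u\in U$.
\item[(H2)] If $A\subset C(X)^*$ is non-empty, compact and convex and
$\nu\notin A$, then some $f\in C(X)$ satisfies
$\nu(f)>\max_{\sigma\in A}\sigma(f)$.
\end{enumerate}

For a linear subspace $V\subset C(X)$, let $\Pi(V)$ be the set of Borel
probability measures that vanish on $V$. A measure is invariant exactly when it
vanishes on all coboundaries $g-g\circ T$, so
\begin{equation} \label{Eqn:V}
M_\C(X,T)=\Pi(V_\C),\quad\text{where}\quad
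V_\C=\operatorname{span}\C+\{g-g\circ T: g\in C(X)\}.
\end{equation}

\begin{lemma} \label{Lem:Alternative}
Let $V\subset C(X)$ be a linear subspace and $\phi\in C(X)$. Either some
$v\in V$ satisfies $v>\phi$ everywhere, or some $\mu\in\Pi(V)$ satisfies
$\mu(\phi)\geq0$.
\end{lemma}

\begin{proof}
If there is no such $v$, then $\phi+V$ misses the open convex set of strictly
negative functions. By (H1) there is $\mu$ of norm one with $\mu(\phi+v+u)>0$
for all $v\in V$ and all strictly positive $u$. Scaling $v$ shows that $\mu$
vanishes on $V$. Scaling $u$ up shows that $\mu$ is non-negative, and hence a
probability measure. Scaling $u$ down gives $\mu(\phi)\geq0$.
\end{proof}

The next lemma is the Krein--\v{S}mulian theorem \cite[Section V.12]{Conway} for
cones, written as a separation statement. We prove it, by the usual method of
successive corrections, so that Section \ref{Sect:Realization} depends on no
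separation result beyond (H1) and (H2).

\begin{lemma} \label{Lem:KS}
Let $D\subset C(X)^*$ be a convex cone such that $D\cap B$ is compact. For each
$\nu\in B\setminus D$ there is $\psi\in C(X)$ with $\sigma(\psi)\leq0<\nu(\psi)$
for all $\sigma\in D$.
\end{lemma}

\begin{proof}
The function $p(f)=\max_{\sigma\in D\cap B}\sigma(f)$ is non-negative, sublinear
and continuous, and $D\cap B=\{\sigma:\sigma\leq p\}$ by (H2).

Given $f\in C(X)$ and $\varepsilon>0$, we claim that some $f'$ satisfies
$\|f'-f\|\leq p(f)$ and $p(f')<\varepsilon$. Otherwise (H1) separates
$\{p<\varepsilon\}$ from the closed ball of radius $p(f)$ about $f$, giving
$\sigma$ of norm one with $\sigma(u)<a:=\sigma(f)-p(f)$ whenever
$p(u)<\varepsilon$. Taking $u=0$ gives $a>0$, and homogeneity gives
$(\varepsilon/a)\sigma\leq p$. Since $D$ is a cone, $\sigma\in D\cap B$. Thus
$\sigma(f)\leq p(f)$, contradicting $a>0$.

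Choose $f_0$ with $\delta:=\nu(f_0)-p(f_0)>0$. For $n\geq1$ use the claim to
choose $f_n$ with $\|f_n-f_{n-1}\|\leq p(f_{n-1})$ and $p(f_n)<2^{-n}\delta$.
Then $f_n$ converges uniformly to some $\psi$ with $p(\psi)=0$ and
$\|\psi-f_0\|<p(f_0)+\delta=\nu(f_0)$. The first property gives
$\sigma(\psi)\leq0$ on $D$, and the second gives $\nu(\psi)>0$.
\end{proof}

\subsection{Invariant signed measures}

The positive part $\sigma^+$ of a signed measure $\sigma$ is the least
non-negative measure that dominates $\sigma$. The following well-known fact is
the lattice property behind the simplex structure of $M(X,T)$; compare \cite{IP}
and the proof of \cite[Theorem 3.1]{Hedges}.

\begin{lemma} \label{Lem:Jordan}
If $\sigma\in C(X)^*$ is invariant, then so is $\sigma^+$.
\end{lemma}

\begin{proof}
The measure $T_*(\sigma^+)$ is non-negative and dominates $T_*\sigma=\sigma$, so
it dominates $\sigma^+$. The two have the same total mass, so they are equal.
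\end{proof}

\section{Existence} \label{Sect:Existence}

\begin{proof}[Proof of Theorem \ref{Thm:Existence}]
If $\mu\in M_\C(X,T)$, then the kernel of $\mu$ is a closed invariant subspace
containing $\C$. It therefore contains $H$, and so no function in $H$ is
strictly positive.

If $M_\C(X,T)$ is empty, apply Lemma \ref{Lem:Alternative} to $V_\C$ and the
zero function. We obtain $f\in\operatorname{span}\C$, $g\in C(X)$ and $\delta>0$
with $f+g-g\circ T\geq\delta$. Averaging along orbits gives
\[
\frac1n\sum_{i=0}^{n-1}f\circ T^i\geq\delta-\frac{2\|g\|}{n}.
\]
The left side belongs to $H$ and is strictly positive for large $n$.

The last assertion holds because $\mu\mapsto\mu(\phi)$ is continuous and
$M_\C(X,T)$ is compact.
\end{proof}

\section{Uniqueness} \label{Sect:Uniqueness}

We work in the generality of \cite[Theorems 4.4 and 4.9]{GM}. Throughout this
section $M_\C(X,T)$ is non-empty, and $E$ is a topological vector space with a
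continuous linear embedding onto a dense subspace of $C(X)$. Let $U_\C(E)$ be
the set of $\phi\in E$ with exactly one optimal measure. Theorem
\ref{Thm:Uniqueness} is the case $E=C(X)$ of Theorems \ref{Thm:Generic} and
\ref{Thm:Prevalent} below.

For $g\in E$ and $a<b$, let $Z(g,a,b)$ be the set of $\phi\in E$ that have
optimal measures $\mu,\nu$ with $\mu(g)\leq a$ and $\nu(g)\geq b$. Fix a
sequence $(g_n)$ in $E$ that is dense in $C(X)$. Distinct measures differ on
some $g_n$, so
\begin{equation} \label{Eqn:Union}
E\setminus U_\C(E)=\bigcup_{n\geq1}\
\bigcup_{\substack{a,b\in\mathbb{Q}\\ a<b}}Z(g_n,a,b).
\end{equation}

\begin{lemma} \label{Lem:Lines}
The set $Z=Z(g,a,b)$ is closed in $E$, and for each $\phi\in E$ there is at most
one $t\in\R$ with $\phi+tg\in Z$.
\end{lemma}

\begin{proof}
If $\phi_k\in Z$ converges uniformly to $\phi\in E$, then any limit point of the
corresponding pairs $(\mu_k,\nu_k)$ shows that $\phi\in Z$. So $Z$ is closed in
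the uniform topology on $E$, and hence in the given finer topology.

Suppose that $\phi$ and $\phi+tg$ both lie in $Z$, with $t>0$. Take $\nu$
optimal for $\phi$ with $\nu(g)\geq b$, and $\mu$ optimal for $\phi+tg$ with
$\mu(g)\leq a$. Then
\[
\mu(\phi+tg)\leq\nu(\phi)+ta<\nu(\phi+tg),
\]
which contradicts the choice of $\mu$.
\end{proof}

\subsection{Generic uniqueness}

\begin{theorem} \label{Thm:Generic}
The set $U_\C(E)$ is a countable intersection of dense open subsets of $E$. In
particular, it is dense if $E$ is a Baire space.
\end{theorem}

\begin{proof}
By Lemma \ref{Lem:Lines} and the continuity of $t\mapsto\phi+tg_n$, each set in
the union \eqref{Eqn:Union} is closed and has empty interior.
\end{proof}

\subsection{Prevalent uniqueness}

A Borel subset of a Fr\'echet space is \emph{prevalent} if one Borel probability
measure gives full measure to all of its translates. The measure built below has
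compact support, as is required in \cite{HSY}, and is an instance of the
infinite convolution used there.

\begin{theorem} \label{Thm:Prevalent}
If $E$ is a Fr\'echet space, then $U_\C(E)$ is prevalent in $E$.
\end{theorem}

\begin{proof}
Let $d$ be a complete translation-invariant metric for $E$, and choose
$\varepsilon_n>0$ so that $d(tg_n,0)\leq2^{-n}$ for $0\leq t\leq\varepsilon_n$.
The series $S=\sum_n t_ng_n$ converges uniformly on $\prod_n[0,\varepsilon_n]$,
so it defines a continuous map from this compact space to $E$. Let the $t_n$ be
independent and uniformly distributed, and let $\phi\in E$. With all other
coordinates fixed, at most one value of $t_n$ puts $\phi+S$ in $Z(g_n,a,b)$, by
Lemma \ref{Lem:Lines}. Fubini's theorem and \eqref{Eqn:Union} now give
$\phi+S\in U_\C(E)$ almost surely. The law of $S$ is the required measure.
\end{proof}

\section{Realization} \label{Sect:Realization}

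Theorem \ref{Thm:Realization} depends on $\C$ only through the feasible set, so
we may take $\C=\{g_1,\dots,g_d\}$. Put
$\Phi(\sigma)=(\sigma(g_1),\dots,\sigma(g_d))\in\R^d$, and let $P$ be the closed
cone of finite non-negative invariant measures. Fix a closed face $K$ of
$M_\C(X,T)$ and form the convex cones
\[
\widehat K=\{t\mu: t\geq0,\ \mu\in K\},\qquad
D=\widehat K-P,\qquad Q=D\cap P.
\]
Thus $D$ consists of the invariant signed measures dominated by an element of
$\widehat K$. That $K$ is a face enters through the implication
\begin{equation} \label{Eqn:Face}
\rho\in Q \ \text{ and }\ \Phi(\rho)=0
\quad\Longrightarrow\quad \rho\in\widehat K.
\end{equation}
To see this, write $\rho+\rho'=t\mu$ with $\rho'\in P$, $t\geq 0$ and
$\mu\in K$, and note that $\Phi(\rho')=0$. If $\rho$ or $\rho'$ is zero, the
conclusion is immediate. Otherwise $\mu$ is a proper convex combination of the
feasible measures $\rho/\|\rho\|$ and $\rho'/\|\rho'\|$, which therefore lie in
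$K$.

\begin{proposition} \label{Prop:Bound}
There is $c>0$ such that $D\cap B=(cK-P)\cap B$. Consequently $D\cap B$ is
compact.
\end{proposition}

\begin{proof}
If $\rho\in Q$ is dominated by $\kappa\in\widehat K$, then $\kappa-\rho\in Q$
and $\Phi(\kappa-\rho)=-\Phi(\rho)$. The convex cone $\Phi(Q)$ is therefore a
linear subspace of $\R^d$. Its bounded subset $-\Phi(Q\cap B)$ lies in the
convex hull of finitely many of its points, say
$\Phi(\tau_1),\dots,\Phi(\tau_m)$ with $\tau_i\in Q$. Set
$c=1+\max_i\|\tau_i\|$.

Let $\sigma\in D\cap B$. An element of $\widehat K$ that dominates $\sigma$ also
dominates $\sigma^+$, so $\sigma^+\in Q\cap B$ by Lemma \ref{Lem:Jordan}. Hence
$\Phi(\sigma^++\tau)=0$ for some convex combination $\tau$ of the $\tau_i$. By
\eqref{Eqn:Face} we have $\sigma^++\tau=t\mu$ with $\mu\in K$, and comparing
masses gives $t\leq c$. Thus $\sigma\leq c\mu$, that is, $\sigma\in cK-P$. The
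reverse inclusion is clear. Finally, $cK-P$ is closed because $K$ is compact and
$P$ is closed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Realization}]
Let $(\psi_n)_{n\geq1}$ be a dense sequence in
\[
N=\{\psi\in C(X): \|\psi\|\leq1 \text{ and } \sigma(\psi)\leq0
\text{ for all }\sigma\in D\},
\]
and put $\phi=-\sum_n2^{-n}\psi_n$. Let $\nu\in M_\C(X,T)$. Since $-\nu\in D$,
we have $\nu(\psi_n)\geq0$ for every $n$.

If $\nu\in K$, then also $\nu\in D$, so $\nu(\phi)=0$. If $\nu\notin K$, then
$\nu\notin D$ by \eqref{Eqn:Face}. In that case Proposition \ref{Prop:Bound} and
Lemma \ref{Lem:KS} give $\psi\in N$ with $\nu(\psi)>0$. By density some
$\nu(\psi_n)$ is positive, so $\nu(\phi)<0$. Hence $M_\C^*(X,T;\phi)=K$.
\end{proof}

\begin{remark}
For $\C=\varnothing$ one can take $\tau=0$ and $c=1$, so Jenkinson's theorem
follows at once from Lemmas \ref{Lem:KS} and \ref{Lem:Jordan}. In general the
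function $\phi$ above has non-positive integral on all of $M(X,T)$. The
invariant probability measures with $\mu(\phi)=0$ thus form a closed face of
$M(X,T)$ whose trace on $M_\C(X,T)$ is $K$, which is the conclusion of Lazar's
theorem in this setting.
\end{remark}

Finiteness of $\C$ was used only to enclose a bounded subset of $\Phi(Q)$ in a
polytope. A familiar non-exposed face of a cone of non-negative polynomials
shows that the hypothesis cannot simply be dropped.

\begin{example}
Let $T$ be the identity on $\R/2\pi\mathbb{Z}$, let $\lambda$ be normalized
Lebesgue measure, and let $\C=\{\cos kx,\ \sin kx: k\geq3\}$. The feasible
measures are the probability measures whose density is a trigonometric
polynomial of degree at most two. Put $q=1-\cos x$. The measure
$\mu=\frac23q^2\lambda$ is extreme, because such a polynomial with a zero of
order four at $0$ is a multiple of $q^2$. Suppose that $\mu$ is optimal for
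$\phi$, and subtract a constant so that $\mu(\phi)=0$. Then
$\int\phi\,(q+t)^2\,d\lambda\leq0$ for all $t\in\R$, with equality at $t=0$. The
coefficient of $t$ must vanish, so $q\lambda$ is optimal too. Hence the closed
face $\{\mu\}$ is not a solution set.
\end{example}

\section{Duality} \label{Sect:Duality}

\begin{proposition} \label{Prop:Duality}
For every linear subspace $V\subset C(X)$ and every $\phi\in C(X)$,
\[
\sup_{\mu\in\Pi(V)}\mu(\phi)
=\inf\{c\in\R: v+c\geq\phi\text{ for some }v\in V\}.
\]
\end{proposition}

\begin{proof}
Let $s\in[-\infty,\infty)$ denote the left side. If $v+c\geq\phi$, then
integration gives $c\geq s$. If $c>s$, then no $\mu\in\Pi(V)$ has
$\mu(\phi-c)\geq0$, so Lemma \ref{Lem:Alternative} gives $v\in V$ with
$v+c>\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Duality}]
Take $V=V_\C$ in Proposition \ref{Prop:Duality} and use \eqref{Eqn:V}.
\end{proof}

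Another choice of $V$ gives the general formula \cite[Theorem 6.1]{GM}.

\begin{example}[Kantorovich duality with linear constraints]
Let $H$ and $W$ be linear subspaces of $C(X)$ with $\mathbf{1}\in W$, and let
$\nu$ be a linear functional on $W$ with $\nu(\mathbf{1})=1$. Put
$V=H+\ker\nu$. Each $w\in W$ is the sum of an element of $\ker\nu$ and the
constant $\nu(w)$. Hence $\Pi(V)$ consists of the probability measures that
vanish on $H$ and agree with $\nu$ on $W$, and Proposition \ref{Prop:Duality}
applied to $-\phi$ reads
\[
\inf_{\mu\in\Pi(V)}\mu(\phi)
=\sup\{\nu(w): f\in H,\ w\in W,\ f+w\leq\phi\},
\]
where $\inf\varnothing=+\infty$.
\end{example}

\end{document}
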